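# Adaptivity Gaps for Search Trees under Smoothed Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a $\sigma$-smoothed adversary can build a taller search tree when it is allowed to watch the tree grow. For interval trees without rebalancing, Mirfakhar, Balcan and Beyhaghi obtain height of order $\sqrt T$ after $T$ insertions for both adaptive and oblivious adversaries. We show that the two adversaries nevertheless differ. For every fixed $\sigma>1$, the worst expected height is asymptotic to $2\sqrt{(\sigma-1)T}$ in the adaptive case and to $\sqrt{\pi(\sigma-1)T}$ in the oblivious case. In higher dimensions the gap becomes polynomial. For $k$-d trees in any fixed dimension $d\ge2$, the adaptive answer is unchanged, while the oblivious answer is $T^{1/3}$ up to a factor $O(\log^{2/3}T)$. Drawing each splitting axis at random reduces both to $\Theta(T^{1/(d+1)})$, which is optimal among all rules for choosing axes. Both separations follow from one sharp inequality for planar measures of bounded density.

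## 1 Introduction

Rebalancing a multi-dimensional search tree is expensive, so it is useful to know when noise in the input makes it unnecessary. Mirfakhar, Balcan and Beyhaghi [MBB26] build an online sampler on this principle. Its interval trees are never rebalanced, and its running time depends on how tall a smoothed adversary can make them.

Their analysis gives height of order $\sqrt T$ whether or not the adversary sees earlier draws, and they conclude that adaptivity does not help with tree growth. This agrees with what is known about several other smoothed online problems [HRS24]. We ask how far the conclusion goes. Is it exact for interval trees? Does it survive when the same insertion rule cycles through several coordinates, as in a $k$-d tree?

The difficulty is to prove an upper bound that uses obliviousness. The usual approach bounds the oblivious adversary by the adaptive one, and so cannot separate them. Our contributions are the following.

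- **Exact constants for interval trees.** Adaptivity increases the worst expected height by a factor tending to $2/\sqrt\pi$. (Theorem 5.1)
- **A polynomial gap for $k$-d trees.** In every dimension $d\ge2$, the height exponent is $1/2$ for adaptive adversaries and $1/3$ for oblivious ones. (Theorem 6.1)
- **An optimal splitting rule.** Random axes give exponent $1/(d+1)$ against both adversaries, and no rule does better. (Theorem 6.2)

### 1.1 Overview of Results and Techniques

The table gives the worst expected height for fixed $\sigma>1$ and $d$.

| Tree | Oblivious | Adaptive |
|---|---|---|
| Interval tree, $d=1$ | $\sim\sqrt{\pi(\sigma-1)T}$ | $\sim2\sqrt{(\sigma-1)T}$ |
| $k$-d tree, $d\ge2$ | $\Omega(T^{1/3})$, $O(T^{1/3}\log^{2/3}T)$ | $\sim2\sqrt{(\sigma-1)T}$ |
| Random axes | $\Theta(T^{1/(d+1)})$ | $\Theta(T^{1/(d+1)})$ |

**Volume as a Budget.** To create a path of length $h$, the adversary must split a nested sequence of $h$ cells. A typical split can take only about $T/h$ rounds and remove volume only about $1/h$. Plot arrival time against distance from the cell boundary. The splitting point then lies in a rectangle of area about $T/h^2$. An adaptive adversary only needs this area to be a constant, so it reaches $h\approx\sqrt T$.

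**The Cost of Not Seeing a Split.** An oblivious adversary keeps aiming at a boundary that may already have moved. In one dimension this only wastes points. In a $k$-d tree it does damage, because the axis has changed: a second point aimed at the old boundary can cut the cell in half. Our inequality shows, roughly, that such accidents have probability at least of order $h^2/T$ per split. The adversary can afford only a constant number of them, which gives $h\approx T^{1/3}$.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the inequality. Sections 5 and 6 apply it in one and in several dimensions. Full proofs are in the appendix.

## 2 Related Work

A binary search tree on i.i.d. keys has logarithmic height [Pit84, Dev86]. Manthey and Reischuk [MR07] studied its height under discrete perturbations. Manthey and Tantau [MT08] proved the bound $\Theta(\sqrt{T/\delta}+\log T)$ for a worst-case fixed sequence perturbed by uniform noise of width $\delta$. The closest work is [MBB26], which allows arbitrary bounded densities and adaptive choices. These smoothed results determine orders of growth for one-dimensional keys. We know of no earlier sharp constants, and of no smoothed height bounds for $k$-d trees [Ben75]. The random-axis tree is the relaxed $k$-d tree of Duch, Estivill-Castro and Martínez [DEM98].

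Haghtalab, Roughgarden and Shetty [HRS24] couple an adaptive smoothed sequence to a subset of a larger i.i.d. sample. This controls quantities that increase when points are added, and height is not such a quantity. A polynomial adaptivity gap is known for information spreading in dynamic networks, under a different, discrete noise model [MPS20].

Several of our arguments have precedents. The budget argument for adaptive adversaries is the one used for the rightmost path in [MBB26]. It parallels the online selection of monotone subsequences [SS81], and the constant $2$ also appears for unimodal subsequences [AS11]. Our oblivious interval-tree construction is a two-sided version of the sliding distributions in [MT08, MBB26], known in record theory as the linear drift model [BR85, FWK10]. The constant $\sqrt\pi$ is familiar from counting Pareto points in a triangle; see [BHLT01]. What we add is that no other oblivious strategy does better.

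## 3 Model: Search Trees under Smoothed Insertions

Fix $d\ge1$ and $\sigma>1$. Implicit constants may depend on both, and limits are taken as $T\to\infty$. The tree starts as one leaf with cell $[0,1]^d$. Each round $t=1,\dots,T$ has two steps.

1. **Point Selection:** The adversary chooses a density on $[0,1]^d$ bounded by $\sigma$, and $X_t$ is drawn from it.
2. **Leaf Splitting:** The leaf cell containing $X_t$ is cut into two children by a hyperplane through $X_t$, orthogonal to one coordinate axis.

Under the *cyclic rule*, a leaf at depth $j$ uses axis $1+(j\bmod d)$. This is the $k$-d tree, and for $d=1$ it is the interval tree of [MBB26]. Under the *random rule*, the axis is drawn uniformly and independently after $X_t$ arrives. The height $H_T$ is the largest depth of a leaf.

**Adversarial Models.** An *adaptive* adversary sees the earlier points and the current tree. An *oblivious* adversary fixes its densities in advance, so the points are independent. Write $\mathrm{Ad}_d(T)$ and $\mathrm{Ob}_d(T)$ for the suprema of $\mathbb E H_T$ over these two classes under the cyclic rule.

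In [MBB26], the coordinates are drawn independently from $\sigma$-smooth distributions. We call this a *product adversary*. Its joint density is at most $\sigma^d$, so our upper bounds apply to it with $\sigma^d$ in place of $\sigma$.

## 4 Our Framework: A Sharp Dominance Inequality

A point splits a given cell only if no earlier point has cut it off. We therefore need to know how much of a planar measure can lie at points that have little mass below and to their left.

**Theorem 4.1 (Dominance Inequality).** *Let $\mu$ be a measure on $[0,a]\times[0,b]$ with density at most $\rho$, and let $F(x,y)=\mu([0,x]\times[0,y])$. For every $s>0$,*
$$\mu\{F\le s\}\le\sqrt{2\rho ab\,s},\qquad\text{and consequently}\qquad\int e^{-F}d\mu\le\sqrt{\pi\rho ab/2}.$$
*Neither constant can be improved.*

For a probability measure, $s\mapsto\mu\{F\le s\}$ is known as the Kendall distribution function. The proof, in Appendix A, covers most of $\{F\le s\}$ by randomly spaced quadrants. Positive definiteness of the triangular kernel then shows that a straight boundary is the worst case.

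**Connection to Pareto Points.** Take $N\ge2$ independent samples from a distribution $\mu$ on the unit square with density at most $\rho$. The expected number of Pareto-minimal samples is $N\int(1-F)^{N-1}d\mu$. Applying the theorem to $(N-1)\mu$ bounds this by $N\sqrt{\pi\rho/(2N-2)}$, with no regularity assumption on the density.

## 5 Exact Height of Interval Trees

**Theorem 5.1 (Constant Adaptivity Gap).** *For every fixed $\sigma>1$,*
$$\mathrm{Ad}_1(T)=(2+o(1))\sqrt{(\sigma-1)T},\qquad\mathrm{Ob}_1(T)=(\sqrt\pi+o(1))\sqrt{(\sigma-1)T}.$$

Both lower bounds shrink one interval from its two ends. The factor $\sigma-1$ appears because the adversary must give up a region of length $1/\sigma$ to hold its unused probability mass. The proofs are in Appendices C and D.

**Remark.** The proof in [MBB26] restricts attention to the rightmost path and derives the explicit bound $1+\sqrt{2\sigma T}$ for $T$ endpoints. By Theorem 5.1, that restriction loses a constant factor, and the explicit bound fails for the full height when $\sigma>2$ and $T$ is large. The order $\sqrt T$ asserted there is correct.

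## 6 Height of Multi-Dimensional Trees

**Theorem 6.1 (Polynomial Adaptivity Gap).** *For every fixed $d\ge2$ and $\sigma>1$, there are constants $c,C>0$ such that, for large $T$,*
$$\mathrm{Ad}_d(T)=(2+o(1))\sqrt{(\sigma-1)T},\qquad c\,T^{1/3}\le\mathrm{Ob}_d(T)\le C\,T^{1/3}\log^{2/3}T.$$
*For product adversaries, the adaptive value is $\Theta(\sqrt T)$ and the oblivious value satisfies bounds of the same form.*

The oblivious construction sweeps a thin strip from the interior of the cell toward its boundary. The first point that lands in the cell cuts off the later positions of the strip. The adversary thus obtains exactly one split without observing it. The oblivious bounds are proved in Appendix E. We do not know whether the logarithmic factor can be removed.

Both adversaries exploit the fact that the next axis is predictable. The next theorem, proved in Appendix F, shows what is gained by removing that predictability.

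**Theorem 6.2 (Random Axes Are Optimal).** *Fix $d\ge1$ and $\sigma>1$. Under the random rule, $\mathbb EH_T=O(T^{1/(d+1)})$ against every adaptive adversary. Conversely, one oblivious product adversary with joint densities at most $\sigma$ forces $\mathbb EH_T=\Omega(T^{1/(d+1)})$ for every rule for choosing axes, even one that knows all the points in advance.*

# Appendix

**Roadmap to the Appendix**

- Appendix A proves the dominance inequality.
- Appendix B reduces height bounds to bounds for one target point.
- Appendix C treats adaptive adversaries in every dimension.
- Appendices D and E treat oblivious adversaries for $d=1$ and $d\ge2$.
- Appendix F analyzes random axes.

Throughout, $v=1-1/\sigma$, so that $\sigma v=\sigma-1$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $T^{-\omega(1)}$, uniformly over adversaries and target points.

## A The Dominance Inequality: Proof of Theorem 4.1

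We first prove the bound with an additive error $s$, and then remove the error. Rescale to the unit square, where the density is at most $A=\rho ab$. The set $S=\{F\le s\}$ is closed, is closed downward in the coordinatewise order, and contains the left and bottom sides.

**Parametrizing the Boundary.** For $u\in[-1,1]$, let $\gamma(u)=(x(u),y(u))$ be the highest point of $S$ on the line $x-y=u$. Then $\gamma(-1)=(0,1)$ and $\gamma(1)=(1,0)$, and every point of $S$ lies below some $\gamma(u)$.

No $\gamma(u')$ exceeds $\gamma(u)$ strictly in both coordinates, since otherwise $\gamma(u)$ could move up its line within $S$. Together with $x(u)-y(u)=u$, this shows that $x$ is nondecreasing, $y$ is nonincreasing, and both are Lipschitz. Hence, almost everywhere,
$$x'=\frac{1+\varphi}2,\qquad-y'=\frac{1-\varphi}2,\qquad\text{where }|\varphi|\le1.$$

**A Random Cover.** Fix $h>0$ and draw $\theta$ uniformly from $[0,h)$. Let $U$ be the union of the quadrants below the points $\gamma(w)$ with $w\in(\theta+h\mathbb Z)\cap[-1,1]$. Each quadrant has mass at most $s$, so $\mathbb E\mu(U)\le2s/h$.

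The map $(u,u')\mapsto p=(x(u),y(u'))$ carries the measure $x'(u)|y'(u')|\,du\,du'$ to Lebesgue measure on the square. There are two cases.

- Suppose $u>u'$ and $p\in S$, say $p\le\gamma(w)$. Either $w<u$ and $x$ is constant on $[w,u]$, or $w>u'$ and $y$ is constant on $[u',w]$. All such points $p$ lie on countably many lines, and can be ignored.
- Suppose $u\le u'$. Then $p\le\gamma(w)$ for every $w\in[u,u']$. So $\Pr(p\notin U)\le K(u'-u)$, where $K(z)=(1-|z|/h)_+$.

It follows that
$$\mathbb E\,\mathrm{area}(S\setminus U)\le\frac14\iint_{-1\le u<u'\le1}K(u'-u)(1+\varphi(u))(1-\varphi(u'))\,du\,du'.$$

Expand the product inside the integral. The constant term contributes at most $h$. With $k(r)=\int_r^\infty K$, the two linear terms contribute
$$\int_{-1}^1\varphi(u)\big(k(1+u)-k(1-u)\big)\,du\le2\int_0^\infty k=\frac{h^2}3.$$
Extending $\varphi$ by zero, the quadratic term contributes
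$$-\frac12\iint K(u'-u)\varphi(u)\varphi(u')\,du\,du'=-\frac1{2h}\int\Big(\int_z^{z+h}\varphi\Big)^2dz\le0.$$
Thus $\mu(S)\le2s/h+A(h/4+h^2/12)$. Taking $h=\sqrt{8s/A}$ gives
$$\mu\{F\le s\}\le\sqrt{2\rho ab\,s}+s.\tag{1}$$

**Removing the Error.** Place $N$ copies of $\mu$ in the antidiagonal blocks of an $Na\times Nb$ rectangle. The quadrant below a point of one copy contains no mass from the other copies. So (1) gives $N\mu\{F\le s\}\le N\sqrt{2\rho ab\,s}+s$. Divide by $N$ and let $N\to\infty$.

The second inequality follows from
$$\int e^{-F}d\mu=\int_0^\infty\mu\{F\le s\}\,e^{-s}ds\le\sqrt{2\rho ab}\;\Gamma(3/2).$$

**Sharpness.** Take density $\rho$ on the triangle $x+y\ge1$ in the unit square. There $F=\rho(x+y-1)^2/2$, so $\mu\{F\le s\}=\sqrt{2\rho s}-s$ for $s\le\rho/2$. Both constants are approached as $\rho\to\infty$. ∎

## B Reducing the Height to a Single Target

Fix a target $q\in[0,1]^d$. Let $C_t$, $V_t$ and $D_t(q)$ be the cell, volume and depth of the leaf containing $q$ after round $t$. Round $t$ is a *hit* if $X_t\in C_{t-1}$. Thus $D_T(q)$ is the number of hits.

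For a box $C\ni q$ of volume $V$ and a point $x\in C$, let $\alpha_i(x)$ be the fraction of $C$ cut away from $q$ by a split at $x$ along axis $i$. If the $i$-th side of $C$ is $[l,r]$, this equals $(x_i-l)/(r-l)$ when $x_i<q_i$, and $(r-x_i)/(r-l)$ otherwise. This formula gives the following.

**Observation B.1.** *For distinct axes $i_1,\dots,i_m$, the image of Lebesgue measure on $C$ under $(\alpha_{i_1},\dots,\alpha_{i_m})$ has density at most $2^mV$.*

By a union bound, with probability $1-O(T^{-2})$ the values $0$, $1$ and the coordinates of the points are pairwise $T^{-4}$ apart on every axis. Every cell then has volume at least $T^{-4d}$. Since $H_T\le T$, the exceptional event contributes $o(1)$ to $\mathbb EH_T$.

**Lemma B.2.** *If $D_T(q)\le h$ w.o.p. for each $q$, then $\mathbb EH_T\le h+o(1)$.*

*Proof.* The set $\{q:D_T(q)>h\}$ is a union of leaf cells and has expected volume $T^{-\omega(1)}$. By Markov's inequality, its volume is below $T^{-4d}$ w.o.p. Outside the exceptional event it is then empty. ∎

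Call a hit in round $t$ a *$k$-hit* if $V_{t-1}\in(2^{-k-1},2^{-k}]$.

**Lemma B.3.** *Suppose that for every target, round and history, the conditional expected number of future $k$-hits is at most $B_k$, where $B_k\ge1$. Then*
$$\mathbb EH_T=O\Big(\sum_{0\le k\le4d\log_2T}(k+1)B_k\Big).$$

*Proof.* Let $N_k(q)$ be the number of $k$-hits, and let $m=\lceil2B_k\rceil$. Applying Markov's inequality afresh after every $m$ such hits gives $\Pr(N_k(q)\ge jm)\le2^{-j}$.

If $N_k(q)\ge jm$ for some $q$, the same holds for every target in the cell that received the $jm$-th such hit. That cell has volume above $2^{-k-1}$. By Fubini's theorem and Markov's inequality,
$$\Pr\big(\max_qN_k(q)\ge jm\big)\le2^{k+1-j}.$$
Hence $\mathbb E\max_qN_k(q)\le m(k+3)$. Outside the exceptional event, $H_T$ is at most the sum of these maxima over $k\le4d\log_2T$. ∎

## C Adaptive Adversaries (Theorems 5.1 and 6.1)

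This appendix concerns the cyclic rule in any dimension. Let $\ell_t=V_{t-1}-V_t$. The next axis is determined by the history. So by Observation B.1, the conditional law of $\ell_t$, restricted to hits, has density at most $2\sigma$.

### C.1 Upper Bound

**Lemma C.1.** *Start from any cell of volume $V$ containing $q$, and let $0<\lambda\le1$ and $u>0$. With probability at least $1-e^{-u}$, the next $n$ rounds contain at most $(2+\lambda)\sqrt{\sigma nV}+u/\lambda$ hits.*

*Proof.* Let $\kappa=\sqrt{\sigma n/V}$ and $Y_t=\mathbf 1[\text{hit}]-\kappa\ell_t$. Given the history,
$$\mathbb Ee^{\lambda Y_t}\le1+2\sigma\int_0^{1/\kappa}\big(e^{\lambda(1-\kappa\ell)}-1\big)\,d\ell=1+\frac{2\sigma(e^\lambda-1-\lambda)}{\lambda\kappa}\le e^{\sigma\lambda(1+\lambda)/\kappa}.$$
So $\sum Y_t\le n\sigma(1+\lambda)/\kappa+u/\lambda$ with probability at least $1-e^{-u}$. Since $\sum\ell_t\le V$, the number of hits is at most $\sum Y_t+\kappa V$. ∎

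**Lemma C.2.** *Fix $\delta\in(0,1/\sigma)$ and let $t_0=\lceil\log^2T\rceil$. Then $V_{t_0}\le v+\delta$ w.o.p.*

*Proof.* While $V_{t-1}>v+\delta$, a hit has probability at least $1-\sigma(1-V_{t-1})\ge\sigma\delta$. A hit with $\ell_t\le\delta/4$ has probability at most $\sigma\delta/2$. So $\ell_t>\delta/4$ with probability at least $\sigma\delta/2$. This can happen at most $4/\delta$ times. The failure probability is therefore at most $\Pr(\mathrm{Bin}(t_0,\sigma\delta/2)\le4/\delta)=T^{-\omega(1)}$. ∎

Apply Lemma C.1 after round $t_0$, with $\lambda=\delta$ and $u=\log^2T$. Then w.o.p.
$$D_T(q)\le(2+\delta)\sqrt{\sigma(v+\delta)T}+O_\delta(\log^2T).$$
By Lemma B.2, and since $\delta$ is arbitrary, $\mathrm{Ad}_d(T)\le(2+o(1))\sqrt{\sigma vT}$.

### C.2 Lower Bound

Fix $\delta\in(0,1)$ and let $w_0=\sqrt{(1-\delta)v/(\sigma T)}$. The adversary tracks a leaf cell $C$ of volume $V$, starting at the root. While $V\ge2w_0$, it sets
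$$w=\max\{w_0,(V-v)/2\}.$$
It puts density $\sigma$ on the two slabs of volume $w$ at the ends of $C$ along the splitting axis. It spreads the remaining mass uniformly outside $C$. For large $T$ this is admissible, because $2w\le V$ and
$$0\le1-2\sigma w\le1-\sigma(V-v)=\sigma(1-V).$$
After a hit in one slab, it moves to the child containing the other slab. The volume lost is uniform on $[0,w]$. If $V$ drops below $2w_0$, it plays uniformly from then on.

The rounds with $w>w_0$ come first, and they leave $V\ge v$. The total loss in later rounds is dominated by a sum of $T$ independent variables in $[0,w_0]$, each with mean $\sigma w_0^2$. This sum has mean $(1-\delta)v$ and variance at most $w_0$. So with probability $1-o(1)$, we have $V\ge\delta v/2\ge2w_0$ throughout.

Every round with $V\ge2w_0$ is a hit with conditional probability at least $2\sigma w_0$. Hence
$$\mathbb EH_T\ge(1-o(1))\,2\sigma w_0T=(2-o(1))\sqrt{(1-\delta)\sigma vT}.$$
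Since $\delta$ is arbitrary, this matches the upper bound. ∎

### C.3 Product Adversaries

Track the cell $\prod_j[L_j,1]$ containing $(1,\dots,1)$, and let $w=T^{-1/2}$. When its axis is $i$, draw coordinate $i$ uniformly from $[b-1/\sigma,b]$, where $b=\max\{1/\sigma,L_i+w\}$. Draw the other coordinates uniformly from $[0,1]$.

After $m$ hits, every $L_j$ is at most $1/\sigma+mw$. So for large $T$, until $\lfloor v/(2w)\rfloor$ hits have occurred, the strategy is admissible and each round is a hit with probability at least $w(v/2)^{d-1}$. This gives $\mathbb EH_T=\Omega(\sqrt T)$. ∎

## D Oblivious Adversaries in One Dimension (Theorem 5.1)

### D.1 Upper Bound

Consider $n\le T$ independent points with densities $f_t\le\sigma$, and an interval $I=(l,r)$ of length $\Delta\le1$. Call $X_t$ a *record in $I$* if $X_t\in I$ and no earlier point lies in $(X_t,r)$. Let $R$ be the number of records.

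**Lemma D.1.** $\mathbb ER\le e^{\sigma\Delta}\sqrt{\pi\sigma\Delta n/2}$.

*Proof.* Let $\mu$ have density $f_{\lceil u\rceil}(r-z)$ at $(u,z)\in(0,n]\times[0,\Delta]$, and let $F$ be its distribution function. For $u\in(t-1,t]$,
$$\prod_{s<t}\big(1-\Pr(r-z<X_s<r)\big)\le e^{-F(t-1,z)}\le e^{\sigma\Delta-F(u,z)}.$$
By independence, the left side is the probability that a point arriving at $r-z$ in round $t$ is a record. Integrate against $\mu$ and apply Theorem 4.1. ∎

One early point can destroy many records, so $R$ need not concentrate around its mean. We bound its upper tail by comparison with a sum of independent counts.

**Lemma D.2.** *W.o.p.,* $R\le\sqrt{\pi\sigma\Delta T/2}+O(T^{3/8}\log T)$.

*Proof.* Divide the rounds into $J\le\lceil T^{1/4}\rceil$ consecutive blocks of length at most $b=\lceil T^{3/4}\rceil$, with block $j$ ending in round $t_j$. Let $s_0=\log^2T$ and $m_0=l$. Let $m_j$ be the smallest $m\in[l,r]$ with
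$$\sum_{t\le t_j}\Pr(m<X_t<r)\le s_0.$$
These numbers are deterministic and nondecreasing, and the sum equals $s_0$ when $m_j>l$. By Chernoff bounds, the following holds w.o.p. for every $j$: among the first $t_j$ points, at most $2s_0$ lie in $(m_j,r)$, and at least one does if $m_j>l$.

Let $R_j$ count the records in $(m_{j-1},m_j)$ among the points of block $j$ alone. On the event above, every record of the full sequence in block $j$ exceeds $m_{j-1}$. Almost surely it is either counted by $R_j$ or lies in $(m_j,r)$. Therefore
$$R\le\sum_jR_j+2Js_0.$$

The $R_j$ are independent, and the lengths $\Delta_j=m_j-m_{j-1}$ sum to at most $\Delta$. Lemma D.1, the estimate $e^{\sigma\Delta_j}=1+O(\Delta_j)$ and Cauchy–Schwarz give
$$\sum_j\mathbb ER_j\le\sqrt{\pi\sigma\Delta T/2}+O(\sqrt b).$$

Records in an interval are the hits for a target at its right end. So Lemma C.1 with $\lambda=1$ gives $R_j\le M_j:=3\sqrt{\sigma b\Delta_j}+s_0$ for all $j$, w.o.p. Finally, $\sum_jM_j^2=O(b)$. By Hoeffding's inequality, $\sum_j\min\{R_j,M_j\}$ exceeds its mean by at most $\sqrt b\log T$, w.o.p. ∎

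Now fix $q$ and $\delta$, and condition on the first $t_0=\lceil\log^2T\rceil$ points. By Lemma C.2, the cell $(l,r)$ of $q$ has length at most $v+\delta$ w.o.p. The remaining points are still independent. Their hits are the records in $(l,q)$ together with the mirror-image records in $(q,r)$.

Since $\sqrt{q-l}+\sqrt{r-q}\le\sqrt{2(v+\delta)}$, Lemma D.2 gives
$$D_T(q)\le\sqrt{\pi\sigma(v+\delta)T}+o(\sqrt T)\quad\text{w.o.p.}$$
By Lemma B.2, and since $\delta$ is arbitrary, $\mathrm{Ob}_1(T)\le(1+o(1))\sqrt{\pi\sigma vT}$.

### D.2 Lower Bound

Let $\eta=v/(2T)$ and $L_t=1/(2\sigma)+\eta t\le1/2$. Draw $X_t$ uniformly from the union of $[L_t-1/(2\sigma),L_t]$ and its reflection about $q=1/2$. This density equals $\sigma$ on its support.

A point at $L_t-g$ is a hit exactly when no earlier point lies in $(L_t-g,1/2)$. The point $X_{t-j}$ lies there with probability $\sigma(g-j\eta)_+$. Counting both sides, every round is a hit with probability at least
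$$2\sigma\int_0^{1/(2\sigma)}\prod_{j\ge1}\big(1-\sigma(g-j\eta)_+\big)\,dg.$$

Substitute $g=z\sqrt{\eta/\sigma}$. For fixed $z$, the terms $\sigma(g-j\eta)_+$ tend to zero uniformly and their sum tends to $z^2/2$. So the product tends to $e^{-z^2/2}$. By Fatou's lemma, the display is at least $(2-o(1))\sqrt{\sigma\eta}\sqrt{\pi/2}$. Summing over rounds gives $\mathbb EH_T\ge(1-o(1))\sqrt{\pi\sigma vT}$. ∎

## E Oblivious Adversaries in Higher Dimensions (Theorem 6.1)

### E.1 Upper Bound

The key lemma says that an oblivious adversary cannot obtain a hit quickly without losing substantial volume.

**Lemma E.1.** *Let $d\ge2$, and let the current cell $C\ni q$ have volume $V$. Let $X_1,\dots,X_n$, with $n\le T$, be the next points of an oblivious adversary, and put $p_t=\Pr(X_t\in C)$. Suppose that*
$$\sum_{t<n}p_t<\tfrac12\le\sum_{t\le n}p_t.$$
*Then the expected fraction $\varepsilon$ of $C$ cut away in these rounds is $\Omega\big(1/(\sqrt{Vn}\log T)\big)$.*

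*Proof.* Let $i\ne j$ be the next two axes. Put $\alpha=\alpha_i$ and $\beta=\alpha_j$, both defined relative to $C$.

**The first two points.** If $X_t$ is the first point in $C$, a fraction at least $\alpha(X_t)$ is lost.

Suppose next that $X_s$ and $X_t$, with $s<t$, are the first two points in $C$, and that $\alpha(X_s)<\alpha(X_t)$. The first split removes only points with $\alpha\le\alpha(X_s)$, so $X_t$ is also a hit. It splits along axis $j$, and the $j$-th side has not changed. So a fraction at least $\beta(X_t)$ of $C$ is lost in total.

In both cases, the other points before round $t$ all miss $C$ with probability at least $1/2$. By independence,
$$\sum_t\mathbb E[\alpha(X_t);\,X_t\in C]\le2\varepsilon,\tag{2}$$
$$\sum_{s<t}\mathbb E[\beta(X_t);\,X_s,X_t\in C,\ \alpha(X_s)<\alpha(X_t)]\le2\varepsilon.\tag{3}$$

**Passing to a measure.** Define $\mu$ on triples $(u,\alpha,\beta)\in[0,n]\times[0,1]^2$ as follows. Over $u\in(t-1,t]$, it is Lebesgue measure in $u$ times the law of $(\alpha(X_t),\beta(X_t))$ restricted to $\{X_t\in C\}$. Its mass is at least $1/2$. By Observation B.1, its density is at most $\rho=4\sigma V$.

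Let $F$ be the distribution function of its $(u,\alpha)$-marginal. For $u\in(t-1,t]$, we have $F(u,\alpha)\le F(t-1,\alpha)+\rho\alpha$. So (2) and (3) give
$$\int\alpha\,d\mu\le2\varepsilon,\qquad\int\beta F\,d\mu\le2(1+\rho)\varepsilon.$$
In particular, $\varepsilon>0$.

Put $\varepsilon'=16(1+\rho)\varepsilon$ and $\Lambda=\lceil\log_2(32\sigma T)\rceil$. By Markov's inequality, the sets $\{\alpha>16\varepsilon\}$ and $\{\beta F>\varepsilon'\}$ each have mass at most $1/8$. The set $\{\beta\le2^{-\Lambda}\}$ has mass at most $\rho n2^{-\Lambda}\le1/8$. The complement $G$ of these three sets therefore has mass at least $1/8$.

**Applying the inequality in layers.** For $m=1,\dots,\Lambda$, restrict $\mu$ to the layer
$$\{\alpha\le16\varepsilon,\ 2^{-m}<\beta\le2^{-m+1}\}$$
and project to $(u,\alpha)$. The projection has density at most $\rho2^{-m}$ on an $n\times16\varepsilon$ rectangle, and its distribution function is at most $F$. Points of $G$ in this layer satisfy $F\le2^m\varepsilon'$. By Theorem 4.1, their mass is at most
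$$\sqrt{2\cdot\rho2^{-m}\cdot16n\varepsilon\cdot2^m\varepsilon'}=\varepsilon\sqrt{512\rho(1+\rho)n}.$$
Summing over the layers gives $1/8\le\Lambda\varepsilon\sqrt{512\rho(1+\rho)n}$. Since $\rho=4\sigma V\le4\sigma$, the lemma follows. ∎

We now verify the hypothesis of Lemma B.3. Fix a target, a history, $W=2^{-k}$ and an integer $\tau\ge1$. Wait until the volume lies in $(W/2,W]$, and then divide time into epochs.

An epoch starting with cell $C$ ends as soon as one of the following happens: the probabilities $\Pr(X_t\in C)$ of its rounds sum to at least $1/2$, it has lasted $\tau$ rounds, or round $T$ is reached. In the first case we call it *full*. Since the adversary is oblivious, the length and type of an epoch are determined at its start. New epochs begin only while the volume exceeds $W/2$.

Given its start, an epoch contains at most $3/2$ hits in expectation. At most $T/\tau+1$ epochs are not full. By Lemma E.1, a full epoch removes conditional expected volume $\Omega\big(W/(\sqrt{W\tau}\log T)\big)$. The total volume removed is at most $W$, so the expected number of full epochs is $O(\sqrt{W\tau}\log T)$.

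Taking $\tau=\big\lceil(T/(\sqrt W\log T))^{2/3}\big\rceil$ gives
$$B_k=O\big(1+(2^{-k}T\log^2T)^{1/3}\big).$$
Lemma B.3 now yields $\mathrm{Ob}_d(T)=O(T^{1/3}\log^{2/3}T)$.

### E.2 Lower Bound

We give a product adversary with joint densities at most $\sigma$. The target is $(1,\dots,1)$.

**Initialization.** Let $b=1/\sigma+v/3$, and draw the first $d$ points uniformly. With a constant probability $c_0>0$, they lie in $(1/\sigma,b)^d$ and increase in every coordinate. The target's cell then has depth $d$ and equals $\prod_j[L_j,1]$ with $1/\sigma<L_j<b$. Condition on this event.

**Phases.** For an integer $h\ge1$, put
$$w=\frac v{3h},\qquad\kappa=(v/3)^{d-1},\qquad a=\frac2\kappa,\qquad M=\lceil18a^2h\rceil.$$
Phase $r=1,\dots,h$ uses the axis $i\equiv r\pmod d$ and the window $[b+(r-1)w,\,b+rw]$. Place disjoint intervals $I_1,\dots,I_M$ in the window from left to right, with $|I_m|=w/(2\sqrt{Mm})$. Their lengths sum to at most $w$.

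The phase visits these intervals in the order $I_M,\dots,I_1$, spending $n_m=\lceil a/(m|I_m|)\rceil$ rounds on $I_m$. In those rounds, coordinate $i$ has density $1$ on $I_m$, and its remaining mass is uniform on $[0,1/\sigma]$. The other coordinates are uniform on $[0,1]$.

The quantity inside the ceiling is at least $1$, so $a/m\le n_m|I_m|\le2a/m$. A phase lasts at most $8aM/w=O(h^2)$ rounds. We can therefore fit $h=\Omega(T^{1/3})$ phases into $T$ rounds, and play uniformly in any remaining rounds.

**Success Probability.** A phase *succeeds* if it contains exactly one hit. Suppose all earlier phases succeeded. Then the current axis is $i$, and $1/\sigma<L_j\le b+(r-1)w\le1-v/3$ for every $j$.

A point can hit only if coordinate $i$ falls in the current interval $I_m$. Until the first hit, each round is a hit with probability at least $\kappa|I_m|$. So for $0\le m\le M$, the probability of no hit during $I_M,\dots,I_{m+1}$ is at most
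$$\exp\Big(-2\sum_{j=m+1}^M\frac1j\Big)\le\Big(\frac{m+1}{M+1}\Big)^2.$$

A first hit in $I_m$ moves $L_i$ into $I_m$, which cuts off all later intervals of the phase. A second hit therefore requires coordinate $i$ to land in $I_m$ twice during its $n_m$ rounds. This event is independent of earlier rounds and has probability at most $(n_m|I_m|)^2/2\le2a^2/m^2$. The phase thus fails with probability at most
$$\frac1{(M+1)^2}+\sum_{m=1}^M\Big(\frac{m+1}{M+1}\Big)^2\frac{2a^2}{m^2}\le\frac{9a^2}M\le\frac1{2h}.$$

All phases succeed with probability at least $1/2$, so $\mathbb EH_T\ge c_0h/2=\Omega(T^{1/3})$. Together with Appendix C, this proves Theorem 6.1. ∎

## F Random Splitting Axes: Proof of Theorem 6.2

**Upper Bound.** Fix a target, a history and $W=2^{-k}$, and let $\varepsilon=(WT)^{-1/(d+1)}$. By Observation B.1, a round is a $k$-hit with $\max_i\alpha_i(X_t)\le\varepsilon$ with conditional probability at most $\sigma W(2\varepsilon)^d$.

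For any other $k$-hit, the maximizing axis is chosen with probability $1/d$. So the expected volume removed, given $X_t$ and the history, is at least $W\varepsilon/(2d)$. All $k$-hits together remove at most $W$. The expected number of future $k$-hits is therefore at most
$$\sigma WT(2\varepsilon)^d+2d/\varepsilon=O\big((2^{-k}T)^{1/(d+1)}\big).$$
Lemma B.3, with $B_k$ equal to one plus this bound, gives $\mathbb EH_T=O(T^{1/(d+1)})$.

**Lower Bound.** Let $s=\sigma^{-1/d}$, $h=\lfloor T^{1/(d+1)}\rfloor$, $g=(1-s)/h$ and $b_r=s+rg$. In phase $r=1,\dots,h$, draw $\lfloor T/h\rfloor$ points uniformly from $[b_r-s,b_r]^d$. This is a product distribution with joint density $\sigma$. Any remaining rounds are uniform.

At the start of phase $r$, all earlier points have all coordinates at most $b_{r-1}$. So whatever axes were chosen, the cell of $(1,\dots,1)$ contains $Q_r=(b_{r-1},b_r]^d$. If a point of the phase falls in $Q_r$, then either that point or an earlier point of the phase is a hit.

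For large $T$ we have $g\le s$, and each point of the phase falls in $Q_r$ with probability $\sigma g^d$. Since $\sigma g^d\lfloor T/h\rfloor=\Omega(1)$, each phase places a point in $Q_r$ with probability bounded away from zero. These events do not depend on the axes, so $\mathbb EH_T=\Omega(h)$ for every rule. ∎
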